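# Identifying Nonlinear Stable Digraphs: Exact Conditions on the Sparse Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

Misiakos and Püschel proved that a linear structural equation model with contractive cycles and non-Gaussian shocks is identifiable, and left the nonlinear case open. We determine exactly when their theorem extends to nonlinear mechanisms, for at least six nodes and for shocks that mix an optional atom with a density whose logarithm is Lipschitz. All smooth absolutely stable mechanisms are identifiable if and only if the shock law is not smooth. All absolutely stable mechanisms, including ReLU networks, are identifiable if and only if it has an atom. The positive results hold in every dimension and need no genericity assumption. For the negative results we construct two models with arbitrarily weak edges that have the same distribution and disagree on which of two nodes causes the other. We also extend identifiability to nonlinear time series and prove that the Laplace likelihood estimator is consistent over nonparametric classes.

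## 1 INTRODUCTION

Causal discovery asks whether the distribution of a system determines the directed graph (digraph) that generated it. For linear models with independent non-Gaussian shocks, acyclic graphs are identifiable [Shimizu et al., 2006], and general digraphs are identifiable up to reversing disjoint cycles [Lacerda et al., 2008, Drton et al., 2025]. Misiakos and Püschel [2026], cited below as [MP], remove the remaining ambiguity by requiring contractive cycles. They extend this result to time series and prove consistency of a likelihood estimator for sparse input, which they model by Laplace shocks.

These results rest on linear independent component analysis (ICA), and [MP] name nonlinear identifiability as an open direction. The benchmark for nonlinear feedback with additive noise is the theorem of Mooij et al. [2011]. It covers two nodes with Gaussian noise and excludes exceptional mechanisms.

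We show that non-Gaussianity does not suffice for nonlinear feedback, however weak the edges are. What matters is how singular the shock law is. The table shows whether absolutely stable models on at least six nodes are identifiable.

| Shocks | Linear mechanisms [MP] | Smooth mechanisms | Lipschitz mechanisms |
|---|---|---|---|
| Logistic, Student $t$ | yes | **no** | **no** |
| Laplace | yes | **yes** | **no** |
| Bernoulli–Laplace, Bernoulli–Gaussian | yes | **yes** | **yes** |

We make the following contributions.

- We give necessary and sufficient conditions on the shocks for both nonlinear columns (Theorem 3.1).
- We find the full equivalence class of a smooth model with at most one smooth shock. Only cycles made entirely of linear edges can be reversed, so only those need to be contractive (Theorem 3.2). If the shocks have atoms, contractive cycles identify even non-differentiable mechanisms (Theorem 3.3).
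- We construct non-identifiable models for every pair of shocks with Lipschitz log-densities (Theorem 3.4).
- We extend the time-series and consistency theorems of [MP] to nonlinear mechanisms (Theorems 3.6 and 3.7). For Laplace shocks, their identifiability and consistency theorems are special cases of ours.

## 2 BACKGROUND: NONLINEAR DIGRAPH MODELS

### 2.1 STRUCTURAL CAUSAL MODELS

**Nonlinear SEM.** Let $d\ge2$. A *mechanism* is a map $f:\mathbb R^d\to\mathbb R^d$ such that $f_j$ does not depend on $x_j$ and $T_f=\mathrm{id}-f$ is a homeomorphism. Its digraph has an edge $i\to j$ if $f_j$ depends on $x_i$. The structural equation model (SEM) $(f,\mu)$ is
$$x=f(x)+s,\qquad s\sim\mu=\mu_1\otimes\dots\otimes\mu_d. \tag{1}$$
Its distribution is the law of $T_f^{-1}(s)$. An edge $i\to j$ is *linear* if $\partial_if_j$ is a nonzero constant, called its weight. A cycle is linear if all its edges are.

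**Nonlinear SVAR.** With $z_t=(x_{t-1},\dots,x_{t-\ell})$, the structural vector autoregression (SVAR) is
$$x_t=f(x_t;z_t)+s_t,\qquad t\ge1. \tag{2}$$
Here $f$ is continuous, each $f(\cdot\,;z)$ is a mechanism, and $s_t\sim\mu$ is independent of the past. The initial values are arbitrary.

**Sparse input.** A law on $\mathbb R$ is *admissible* if it is the sum of a measure with a continuous positive density $p$ and a discrete measure, possibly zero. It is a *$C^r$ law* if it has no atom and $p\in C^r$. Smooth means $C^\infty$. Thus the Laplace law is not a $C^1$ law, and a law with an atom is not a $C^0$ law.

### 2.2 STABILITY OF NONLINEAR MODELS

The *gain* $L_{ij}(f)$ is the Lipschitz constant of $f_j$ in $x_i$, uniformly over the other variables. A cycle is *contractive* if its gains have product less than one. We call $f$ *absolutely stable* if the matrix $L(f)$ is finite and its spectral radius satisfies $\rho(L(f))<1$. For $f(x)=xB$ we have $L(f)=|B|$, which recovers the definitions of [MP]. The following standard lemma is proved in Appendix A.1.

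**Lemma 2.1.** *If $\rho(L(f))<1$, then $T_f$ is a bi-Lipschitz homeomorphism and all cycles are contractive. If also $f\in C^n$ with $n\geq 1$, then $T_f$ is a $C^n$ diffeomorphism.*

## 3 METHODOLOGY

**Identifiability.** For fixed shocks, a class of mechanisms is *identifiable* if distinct members give distinct distributions.

**Theorem 3.1.** *Let $d\ge6$ and let the shocks be i.i.d. with law $\alpha\delta_0+(1-\alpha)p(s)\,ds$, where $0\le\alpha<1$ and $\log p$ is Lipschitz.*

1. *The class of smooth absolutely stable mechanisms is identifiable if and only if $\alpha>0$ or $p\notin C^\infty$.*
2. *The class of all absolutely stable mechanisms is identifiable if and only if $\alpha>0$.*

This follows from the next three theorems. The first two hold in every dimension, make no tail assumption, and let the competing model choose its own shock laws. A constant can then be moved between mechanism and shocks, so identification up to a constant is best possible.

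**Theorem 3.2.** *Let $r\in\{0,1,\dots,\infty\}$. Suppose $(f,\mu)$ and $(g,\nu)$ have the same distribution and $T_f,T_g$ are $C^{r+1}$ diffeomorphisms. Suppose all $\mu_j$ are admissible and at most one is a $C^r$ law. Then there are a permutation $\pi$ and constants $m_j\ne0$, $c_j$ with*
$$(T_g)_{\pi(j)}=m_j(T_f)_j+c_j\qquad\text{for all }j. \tag{3}$$
*The nontrivial cycles of $\pi$ correspond to disjoint linear cycles of $f$, which appear in $g$ reversed and with reciprocal weights. Conversely, reversing any disjoint linear cycles gives a model with the same distribution.*

*In particular, $g-f$ is constant if the linear cycles of $f$ and $g$ are contractive, or if $f$ has no linear cycle.*

*Proof sketch.* A singular point of $\mu_j$ marks a level set of $(T_f)_j$, which must also be a level set of some $(T_g)_k$. The ratio of the two gradients is constant along this set, since otherwise a contraction argument removes the singularity. Additivity of the shocks turns this relation on one hypersurface into (3). Appendix A.2 has the full proof. ∎

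**Theorem 3.3.** *Suppose $(f,\mu)$ and $(g,\nu)$ have the same distribution, $T_f,T_g$ are bi-Lipschitz, and all cycles of $f$ and $g$ are contractive. If every $\mu_j$ is admissible and has an atom, then $g-f$ is constant.*

*Proof sketch.* A marked hypersurface of $f$ could now be assembled from level sets of several equations of $g$. Contractive cycles make this matching of equations acyclic, and induction shows that it is the identity. See Appendix A.3. ∎

**Theorem 3.4.** *Let $d\ge6$ and $0<\eta<1/d$. Suppose $\mu_1,\mu_2$ have positive densities $p_1,p_2$ with Lipschitz logarithms, and let the other $\mu_j$ be arbitrary. Then there are mechanisms $f,g$ with all gains at most $\eta$ such that:*

- *$(f,\mu)$ and $(g,\mu)$ have the same distribution;*
- *in $f$, node 1 has no parents and is an ancestor of node 2;*
- *in $g$, node 2 has no parents and is an ancestor of node 1.*

*If $p_1$ and $p_2$ are smooth, then $f$ and $g$ can be chosen smooth.*

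*Proof sketch.* We perturb $p_1p_2$ near a point $u$ without changing its marginals. The perturbed pair can be generated in either causal order, although not additively. We tune the perturbation so that the required displacements are the values of one fixed vector field. Four further nodes form feedback loops whose shocks select $u$ and whose equilibrium is the argument of that field. This makes both orders additive. See Appendix A.4. ∎

*Proof of Theorem 3.1.* Under the stated conditions, Lemma 2.1 with Theorem 3.2 (for $r=\infty$) or Theorem 3.3 shows that $g-f$ is constant. The constant is zero because no probability law is invariant under a nonzero translation. If the conditions fail, Theorem 3.4 gives a counterexample, which is absolutely stable since $d\eta<1$. ∎

**Remark 3.5.** Theorem 3.4 needs some assumption on the tails. Let all shocks have density proportional to $e^{-\cosh s}$, and let all gains be at most $\eta<1/d$. The Jacobian determinants are then bounded away from $0$ and $\infty$. Equal distributions therefore force $\sum_i[\cosh (T_f)_i-\cosh (T_g)_i]$ to be bounded. As $x_j\to\infty$ with the other variables fixed, this sum is $\frac12e^{x_j}(e^{-f_j}-e^{-g_j})+O(e^{\eta x_j})$. Hence $f=g$.

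The positive results carry over to time series, with no stationarity or stability assumption on the lagged dynamics.

**Theorem 3.6.** *Let two SVARs $(f,\mu)$ and $(g,\nu)$ give the same law to $(z_t,x_t)$ for one $t>\ell$. Suppose that, for every $z$, the shocks $\mu$ and the mechanisms $f(\cdot\,;z)$, $g(\cdot\,;z)$ satisfy the assumptions on shocks and mechanisms in Theorem 3.3, or those in Theorem 3.2 with contractive linear cycles. Then $g-f$ is constant in $(x,z)$.*

**Maximum likelihood estimator.** For Laplace$(0,\beta)$ shocks, maximizing the conditional likelihood over $\beta$ leaves the objective
$$J_n(g)=\log\Big(\frac1n\sum_{t=1}^n\|x_t-g(x_t;z_t)\|_1\Big)-\frac1{dn}\sum_{t=1}^n\log\big|\det\big(I-D_xg(x_t;z_t)\big)\big|.$$
For linear $g$ this is the likelihood objective of [MP], up to a constant.

**Estimator consistency.** Fix $M<\infty$ and $\rho_0<1$. Let $\mathcal F$ consist of all $g$ as in (2) such that $\|g(0;0)\|\le M$, the maps $g,D_xg,D_x^2g$ are $M$-Lipschitz in $(x,z)$, and $\rho(L(g(\cdot\,;z)))\le\rho_0$ for all $z$. We give $\mathcal F$ the topology of locally uniform convergence of $g,D_xg,D_x^2g$.

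**Theorem 3.7.** *Let $(x_t)$ be a stationary ergodic solution of (2) with $\mathbb E\|x_t\|<\infty$, Laplace$(0,\beta)$ shocks, and $f\in\mathcal F$. Let $\hat f_n$ minimize $J_n$ over a fixed closed subset of $\mathcal F$ containing $f$. Then $\hat f_n\to f$ almost surely.*

The case $\ell=0$ covers independent samples from (1). Theorems 3.6 and 3.7 are proved in Appendix A.5.

## 4 RELATED WORK

**Acyclic causal discovery.** Nonlinear additive noise models on acyclic graphs are identifiable apart from special combinations of mechanisms and noise [Hoyer et al., 2009, Peters et al., 2014]. For two nodes, Zhang and Hyvärinen [2009] confine the smooth exceptions to a few families of laws. With feedback, Theorem 3.4 produces an exception for every smooth law with Lipschitz log-density.

**Cyclic causal discovery.** Cycle reversal comes from the linear theory [Lacerda et al., 2008, Drton et al., 2025]. Selecting a representative by cycle products is used by Rothenhäusler et al. [2015] and [MP], and the last step of our proof of Theorem 3.2 is that argument. Recent characterizations cover latent variables [Dai et al., 2026] and individual effects [Boushehrian et al., 2026], both for linear models. The survey of Ni [2026] notes that the theorem of Mooij et al. [2011] does not reach general multivariate models. The log-determinant likelihood for nonlinear feedback already appears in Mooij et al. [2011]. We know of no published condition on the shocks that identifies every nonlinear stable digraph from one distribution.

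**Singularities in nonlinear ICA.** The idea that singularities of a density survive smooth mixing is not ours. Barin-Pacela et al. [2024] use jumps to recover a grid of hypersurfaces, and Manring and Huang [2026] use Laplace-type kinks under real analytic mixing. Under merely smooth mixing, isolated singularities cannot identify the sources, because measure-preserving maps act between them [cf. Hyvärinen and Pajunen, 1999]. We show that one singular point per shock nevertheless determines all structural equations. Our counterexample also starts from localized measure-preserving maps. Its new part is realizing them within two additive, absolutely stable models.

## 5 LIMITATIONS

The counterexample uses six nodes, and we do not know the smallest possible number. For Laplace shocks, Lipschitz mechanisms are not identifiable and $C^2$ mechanisms are; the classes in between remain open. Smooth light-tailed shocks are not classified. Our positive theorems exclude shocks with bounded support, which the linear theorem of [MP] allows. Theorem 3.7 concerns a global minimizer and gives neither a rate nor an algorithm. We report no experiments.

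## 6 CONCLUSION

In linear models with contractive cycles, any non-Gaussian input identifies the digraph. In nonlinear models, within the shock family of Theorem 3.1, a singular input law is both necessary and sufficient. A kink identifies all smooth stable mechanisms, and an atom is needed for all Lipschitz ones.

## A THEORETICAL ANALYSIS

We write $s_{-j}$ for $s$ without coordinate $j$. "Null" refers to Lebesgue measure.

### A.1 STABILITY

*Proof of Lemma 2.1.* Let $L=L(f)$ and $\rho(L)<\theta<1$. The positive row vector $w=\mathbf 1\sum_{n\ge0}(L/\theta)^n$ satisfies $wL\le\theta w$. Hence $f$ is a $\theta$-contraction in the norm $\max_j|x_j|/w_j$. The claims about $T_f$ follow from the Banach fixed-point and inverse function theorems. Multiplying $L_{ij}\le\theta w_j/w_i$ along a cycle shows that it is contractive. ∎

### A.2 IDENTIFIABILITY OF DIFFERENTIABLE MECHANISMS

We use a standard averaging device from the regularity theory of functional equations.

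**Lemma A.1.** *Let $b$ be continuous, $\psi\in C^{r+1}(\mathbb R^d)$, and $\partial_i\psi(s^0)\ne0$ for some $i\ne j$. If $\chi$ is smooth and supported sufficiently near $s^0_{-j}$, then $s_j\mapsto\int b(\psi(s))\chi(s_{-j})\,ds_{-j}$ is $C^r$ near $s_j^0$.*

*Proof.* Replace the integration variable $s_i$ by $w=\psi(s)$. The integrand becomes $b(w)$ times a $C^r$ function with compact support in the integration variables. Differentiate under the integral. ∎

*Proof of Theorem 3.2.* A non-smooth law fails to be a $C^r$ law for all large finite $r$, so we may assume $r<\infty$. Write $T=T_f$ and $T'=T_g$. The diffeomorphism $h=T'\circ T^{-1}$ maps $\mu$ to $\nu$.

Let $p_j,q_k$ be the densities of the absolutely continuous parts of $\mu_j,\nu_k$. The absolutely continuous parts of $\mu,\nu$ have densities $\prod p_j$ and $\prod q_k$, and $h$ maps one to the other. Thus $\prod q_k$ has a continuous positive version. By Fubini's theorem, so does each $q_k$. With $a_j=\log p_j$ and $b_k=\log q_k$, we have everywhere
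$$\sum_ja_j(s_j)=\sum_kb_k(h_k(s))+\log|\det Dh(s)|. \tag{4}$$
The last term is $C^r$. Let $N_k$ be a Borel null set carrying the singular part of $\nu_k$. Then $\nu$ is absolutely continuous on $\prod_kN_k^c$.

Fix $j$ such that $\mu_j$ is not a $C^r$ law. There is a point $c$ such that either (i) $\mu_j(\{c\})>0$, or (ii) $r\ge1$ and $a_j$ is not $C^r$ on any neighborhood of $c$. Put $\Pi=\{s_j=c\}$.

**Step 1: $h(\Pi)$ is a coordinate hyperplane.** The sets
$$Z_k=\{s\in\Pi:\partial_ih_k(s)=0\text{ for all }i\ne j\}$$
are closed. They are disjoint because $Dh$ is invertible. Suppose some $s^0\in\Pi$ lies in none of them.

In case (i), every $h_k|_\Pi$ is a submersion near $s^0$. Hence almost every nearby $s\in\Pi$ has $h_k(s)\notin N_k$ for all $k$. These points form a set of positive $\mu$-measure. Its image is a null subset of $\prod N_k^c$ and so has $\nu$-measure zero, a contradiction.

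In case (ii), integrate (4) against a smooth probability density supported near $s^0_{-j}$. Lemma A.1 shows that $a_j$ is $C^r$ near $c$, again a contradiction.

Since $\Pi$ is connected, $\Pi=Z_k$ for one $k$, and $h_k$ equals a constant $c'$ on $\Pi$. The set $h(\Pi)$ is open and closed in $\Pi'=\{s'_k=c'\}$, so it equals $\Pi'$. For $s\in\Pi$ we have $\nabla h_k(s)=m(s)e_j$ with $m$ continuous and nonzero, and $\nabla(h^{-1})_j(h(s))=e_k/m(s)$.

**Step 2: $m$ is constant.** It suffices to show that $|m|$ is constant.

In case (i), $h|_\Pi$ maps $\mu|_\Pi$ to $\nu|_{\Pi'}$ and has Jacobian $|\det Dh|/|m|$. Comparing the absolutely continuous parts in dimension $d-1$ gives
$$\mu_j(\{c\})\prod_{i\ne j}p_i(s_i)=\nu_k(\{c'\})\prod_{l\ne k}q_l(h_l(s))\,\frac{|\det Dh(s)|}{|m(s)|}.$$
Dividing by the exponential of (4) shows that $|m|$ is constant.

In case (ii), suppose $|m(s^1)|<|m(s^2)|$. Average (4) against a smooth probability density $\chi_1$ supported near $s^1_{-j}$. Lemma A.1 applies to all $h_l$ with $l\ne k$, so near $c$,
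$$a_j(\tau)=\int b_k(h_k(\tau,z))\chi_1(z)\,dz+\text{a }C^r\text{ function}.$$
Here $\tau$ occupies coordinate $j$. The same argument for $h^{-1}$ at $h(s^2)$ gives, near $c'$,
$$b_k(\tau')=\int a_j\big((h^{-1})_j(\tau',z')\big)\chi_2(z')\,dz'+\text{a }C^r\text{ function}.$$
Substitution yields $a_j=\mathcal Aa_j+e$ on a compact interval $I$ centered at $c$, where $e\in C^r(I)$ and
$$\mathcal A\psi=\iint(\psi\circ\varphi_{z,z'})\,\chi_1(z)\chi_2(z')\,dz\,dz',\qquad \varphi_{z,z'}(\tau)=(h^{-1})_j(h_k(\tau,z),z').$$
Every $\varphi_{z,z'}$ fixes $c$, so $e(c)=0$. If the supports and $I$ are small enough, its derivative on $I$ is close to $m(s^1)/m(s^2)$. Hence $|\varphi'_{z,z'}|\le\theta<1$ on $I$. Its derivatives up to order $r$ are uniformly bounded. For $1\le n\le r$, the chain rule gives
$$\|(\mathcal A\psi)^{(n)}\|_\infty\le\theta^n\|\psi^{(n)}\|_\infty+C\sum_{1\le l<n}\|\psi^{(l)}\|_\infty.$$
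For small $\delta>0$, therefore, $\mathcal A$ is a contraction on the Banach space $\{\psi\in C^r(I):\psi(c)=0\}$ with norm $\sum_{n=1}^r\delta^n\|\psi^{(n)}\|_\infty$. Also $\mathcal A^na_j\to a_j(c)$ uniformly, by continuity of $a_j$. Thus
$$a_j=a_j(c)+\sum_{n\ge0}\mathcal A^ne\in C^r(I),$$
contradicting (ii).

**Step 3: from one hypersurface to all of $\mathbb R^d$.** On $\Sigma=\{T_j=c\}=\{T'_k=c'\}$ we have $\nabla T'_k=m\nabla T_j$, and so $m\,\partial_kT_j=1$. The function $\partial_kT_j$ does not depend on $x_j$, and $\Sigma$ meets every line in direction $e_j$. Hence $m\,\partial_kT_j=1$ everywhere.

It follows that $T'_k-c'-m(T_j-c)$ does not depend on $x_k$. It vanishes on $\Sigma$, which also meets every line in direction $e_k$. So it vanishes identically. This proves (3) for $j$, with $\pi(j)=k$. Distinct $j$ give distinct $k$, since $T$ is a diffeomorphism.

**Step 4: the remaining shock.** Suppose one pair of indices $j,k$ is still unmatched. The coordinates $h_{-k}(s)$ are an invertible function of $s_{-j}$. Thus $h_k(s)$ is statistically independent of $s_{-j}$, and $\partial_jh_k$ has a constant nonzero sign.

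For almost every value $z$ of $s_{-j}$, the strictly monotone map $h_k(\cdot,z)$ sends $\mu_j$ to $\nu_k$. Such a map with a given orientation is unique, because $\nu_k$ has full support. By continuity and full support of $\mu$, we get $h_k(s)=\varphi(s_j)$ for all $s$. Then $\varphi'(T_j)\,\partial_kT_j=1$. Varying $x_j$ alone shows that $\varphi'$ is constant. This completes (3).

**Step 5: cycle reversal.** If $\pi(j)\ne j$, differentiating (3) in $x_{\pi(j)}$ and in $x_j$ gives
$$\partial_{\pi(j)}f_j=-1/m_j,\qquad \partial_jg_{\pi(j)}=-m_j.$$
A nontrivial cycle of $\pi$ thus gives oppositely oriented linear cycles of $f$ and $g$ with reciprocal weights. They cannot both be contractive. If $\pi$ is the identity, then all $m_j=1$ and $g-f$ is constant.

Conversely, take disjoint linear cycles of $f$. On these cycles let $\pi(j)$ be the predecessor of $j$ and $m_j=-1/\partial_{\pi(j)}f_j$. Elsewhere let $\pi(j)=j$ and $m_j=1$. Then (3) defines a diffeomorphism with $\partial_k(T_g)_k=1$ for all $k$. So $g$ is a mechanism, and its shocks $m_js_j+c_j$ are independent. ∎

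### A.3 IDENTIFIABILITY OF LIPSCHITZ MECHANISMS

*Proof of Theorem 3.3.* By the coarea formula, a real Lipschitz function has zero gradient almost everywhere on the preimage of a null set.

Keep the notation $T,T',N_k$. Let $c_j$ be an atom of $\mu_j$. Parametrize $\{T_j=c_j\}$ by the point $X^j(z)$ with $x_{-j}=z$ and $x_j=f_j(z)+c_j$. The map $z\mapsto T_{-j}(X^j(z))$ is a bi-Lipschitz bijection of $\mathbb R^{d-1}$. Hence $X^j(Z)$ has positive probability whenever $Z$ has positive measure.

On the other hand, $T'(X^j(Z))$ is null in $\mathbb R^d$, and $\nu$ is absolutely continuous on $\prod N_k^c$. So for almost every $z$ there is a $k$ with $T'_k(X^j(z))\in N_k$. Write $j\Rightarrow k$ if this holds on a set of $z$ of positive measure.

Suppose $j\Rightarrow k$ with $k\ne j$. Then $T'_k\circ X^j$ has zero gradient at some point. Changing $z_k$ by $\delta$ changes $x_j$ by at most $L_{kj}(f)|\delta|$, and therefore changes $g_k$ by at most $L_{jk}(g)L_{kj}(f)|\delta|$. Since $T'_k=x_k-g_k$, we obtain
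$$L_{jk}(g)\,L_{kj}(f)\ge1.$$
Multiplying along a cycle of $\Rightarrow$ of length at least two would contradict the contractivity of the cycles of $f$ and $g$. We can thus order the nodes so that $j\Rightarrow k$ implies $k\le j$.

Assume inductively that $T'_k-T_k$ is constant for all $k<j$. For such $k$, the function $T'_k\circ X^j$ is a coordinate of a bi-Lipschitz map, so the preimage of $N_k$ is null. Only $j\Rightarrow j$ remains. The Lipschitz function $T'_j\circ X^j=f_j-g_j+c_j$ then takes values in $N_j$ almost everywhere. Its gradient vanishes almost everywhere, so it is constant. ∎

### A.4 NON-IDENTIFIABILITY

We need a standard extension operator. Fix a smooth compactly supported probability density $\phi$ on $\mathbb R^3$.

**Lemma A.2.** *For $m\in\{1,2\}$ and smooth $A$, let $\mathcal E_mA(\xi,\tau)=\tau^m\int A(\xi+\tau\xi')\phi(\xi')\,d\xi'$. This function is smooth, and $\|\mathcal E_mA\|_{C^3}\le C\|A\|_{C^{3-m}}$ on $|\tau|\le1$.*

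*Proof.* An $n$th derivative of the integral is an integral of $n$th derivatives of $A$ against fixed smooth kernels. Each integration by parts in $\xi'$ removes one derivative from $A$ and costs a factor $1/|\tau|$. So for $n\le3$ the derivative is at most $C\|A\|_{C^{3-m}}|\tau|^{\min(0,3-m-n)}$. Leibniz's rule finishes the proof. ∎

*Proof of Theorem 3.4.* Rescaling all variables by a common factor preserves gains. We may therefore assume that $\log p_1,\log p_2$ are $\lambda$-Lipschitz, with $\lambda$ as small as we wish. Until Step 5, assume that $p_1,p_2$ are smooth.

Fix a smooth profile $\sigma:[0,\infty)\to[0,1]$ such that:

- $\sigma(R)=R$ near $0$, $\sigma'>0$ on $[0,1)$, and $\sigma'<0$ on $(1,2)$;
- $\sigma(1)=1$ and $\sigma''(1)<0$;
- $\sigma(R)=e^{-1/(2-R)}$ on $[5/4,2)$, and $\sigma=0$ on $[2,\infty)$.

For $z\in\mathbb R^2$ write $R=|z|$ and $\zeta=z/R$. Set
$$\kappa_0(z)=-\int_R^\infty\sigma,\qquad V(z)=\nabla\kappa_0(z)=\sigma(R)\zeta.$$
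Put $\gamma=\eta/2$ and fix $0<\varepsilon\le1$ with $\varepsilon\operatorname{Lip}(V)\le\eta\gamma^2$.

We write $O_n$ for a smooth function whose derivatives of orders $0,\dots,n$ are bounded by $C\lambda$. The constant may depend on the fixed choices above, but not on $\lambda$ or the densities. All bounds are uniform in the variable $u$.

**Step 1: a perturbation with two causal orders.** Let $F_i$ be the distribution function of $p_i$. Let $P_i$ be the convolution of $p_i$ with a fixed smooth probability density supported in $[-1,1]$. For bounded $|y-u|$, we have $P_i(u)/p_i(y)=1+O(\lambda)$, while $P_i'(u)/p_i(y)$ and $P_i''(u)/p_i(y)$ are $O(\lambda)$.

For scalars $u$ and $|z|\le10$, define $Y_i(u,z)$ by $F_i(Y_i)=F_i(u)+P_i(u)z$. This is possible for small $\lambda$. From
$$\partial_zY_i=\frac{P_i(u)}{p_i(Y_i)},\qquad \partial_uY_i=\frac{p_i(u)+P_i'(u)z}{p_i(Y_i)}$$
we get $Y_i=u+z+O_2$.

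Now let $u,z,G\in\mathbb R^2$ with $|z|\le4$ and $|G|\le2$. Define
$$\Psi_1(u,z,G)=\frac{Y_2(u_2,z_2)-Y_2(u_2,z_2-\varepsilon G_1)}{\varepsilon},$$
and define $\Psi_2$ by exchanging the indices. Then
$$\Psi=G+O_2,\qquad \Psi_i=G_i(1+O_1). \tag{5}$$
The second formula follows by writing the difference as an integral of $\partial_zY$.

Let $\kappa(u,z)$ be smooth and zero for $R\ge2$, with $|\nabla_z\kappa|\le2$. Put
$$W=\Psi(u,z,\nabla_z\kappa),\qquad K=-\varepsilon P_1(u_1)P_2(u_2)\,\kappa,$$
with $W=0$ for $R\geq 2$. We also regard $W$ and $K$ as functions of $(u,y)\in\mathbb R^4$, through $z_i=(F_i(y_i)-F_i(u_i))/P_i(u_i)$. The definitions give
$$\begin{aligned}
p_1(y_1)F_2(y_2-\varepsilon W_1)&=p_1(y_1)F_2(y_2)+\partial_{y_1}K,\\
p_2(y_2)F_1(y_1-\varepsilon W_2)&=p_2(y_2)F_1(y_1)+\partial_{y_2}K.
\end{aligned} \tag{6}$$

**Step 2: matching the fold of $V$.** We want to write $W=V\circ\Phi$ with $\Phi$ close to $z$. The obstacle is the circle $R=1$, where $|V|$ is maximal and $DV$ is singular. We choose $\kappa=\kappa_0+O_3$ so that
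$$|W|^2=1\quad\text{and}\quad\partial_R|W|^2=0\qquad\text{on }R=1. \tag{7}$$

Let $\xi=(u,\vartheta)$, where $\vartheta$ is the polar angle of $z$. Let $\chi$ be a smooth cutoff supported in $(1/2,3/2)$ and equal to one near $1$. For functions $A(\xi),B(\xi)$ periodic in $\vartheta$, set
$$\kappa=\kappa_0+\chi(R)\big[\mathcal E_1A+\mathcal E_2B\big](\xi,R-1).$$

On $R=1$ we have $\nabla_z\kappa=(1+A)\zeta$. By (5), the first equation of (7) reads $(1+A)^2+O_2=1$, with an error that is a function of $(\xi,A)$. It has a unique root with $|A|\le1/2$. The implicit function theorem gives $A=O_2$.

With this $A$ and $B=0$, Lemma A.2 gives $W=V+O_2$. Since $\sigma'(1)=0$, we have $\partial_R|W|^2=O_1$ on $R=1$. Including $B$ leaves $\nabla_z\kappa$ unchanged on the circle and adds $2B\zeta$ to its radial derivative. It therefore adds
$$4B\langle W,(D_G\Psi)\zeta\rangle=4B(1+O_1)$$
to $\partial_R|W|^2$. The second equation of (7) thus determines $B=O_1$. By Lemma A.2, $\kappa=\kappa_0+O_3$, and hence $W=V+O_2$.

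**Step 3: factoring $W$ through $V$.** We construct $\Phi(u,z)=z+O_1$ with $V(\Phi)=W$ on three overlapping regions.

*Region $R\le3/4$.* The map $V$ is a diffeomorphism of the open unit disc. Take $\Phi=V^{-1}(W)$.

*Region $1/2\le R\le7/4$.* The function $\omega(R)=\operatorname{sign}(R-1)\sqrt{1-\sigma(R)^2}$ is smooth with positive derivative on $(0,2)$. The error $E=|W|^2-\sigma(R)^2$ is $O_2$. By (7), it vanishes together with its gradient on $R=1$. So $e=E/\omega^2$ is smooth, and Taylor's theorem gives $|e|+|\omega||\nabla e|\le C\lambda$. Hence $\omega\sqrt{1-e}=\omega+O_1$. Take
$$\Phi=\omega^{-1}\big(\omega(R)\sqrt{1-e}\big)\,\frac{W}{|W|}.$$
Then $\sigma(|\Phi|)^2=1-\omega(R)^2(1-e)=|W|^2$, as required.

*Region $3/2\le R\le4$.* Here $\kappa=\kappa_0$, so (5) gives $W=\sigma(R)\tilde\zeta$ with $\tilde\zeta=\zeta+O_1$. Take
$$\Phi=\Big(2-\frac{2-R}{1-(2-R)\log|\tilde\zeta|}\Big)\frac{\tilde\zeta}{|\tilde\zeta|}.$$
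For $R<2$, the formula for $\sigma$ gives $\sigma(|\Phi|)=\sigma(R)|\tilde\zeta|$. For $R\ge2$, both sides vanish.

The definitions agree on the overlaps, because $V$ is injective on $\{R<1\}$ and on $\{1<R<2\}$.

Return to the variables $(u,y)$. For $|y-u|\le3$ we have $z=y-u+O_1$. Using a fixed smooth cutoff, interpolate between $\Phi$ on $|y-u|\le5/2$ and $y-u$ on $|y-u|\ge3$. For $|y-u|\ge5/2$, both the interpolant and $z$ have norm greater than $2$, so $V$ of the interpolant and $W$ both vanish. We obtain a function $t$ on $\mathbb R^4$ with
$$t(u,y)=y-u+O_1,\qquad V(t(u,y))=W. \tag{8}$$
For small $\lambda$, the map $u\mapsto t(u,y)$ is a diffeomorphism of $\mathbb R^2$. Its inverse satisfies $U(y,t)=y-t+O_1$.

**Step 4: the two models.** Write the first six variables as $y,v,w\in\mathbb R^2$, and leave all further nodes isolated. Put
$$\Theta(y,w)=\gamma\big(w/\gamma^2+U(y,w/\gamma^2)\big)=\gamma y+O_1.$$
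Both models contain the equations
$$v=\Theta(y,w)+s_v,\qquad w=\gamma v+s_w. \tag{9}$$
Their remaining equations are
$$\begin{aligned}
f:&\quad y_1=s_1, && y_2=\varepsilon V_1(w/\gamma^2)+s_2,\\
g:&\quad y_1=\varepsilon V_2(w/\gamma^2)+s_1, && y_2=s_2.
\end{aligned}$$
These mechanisms are smooth and have no self-loops. For small $\lambda$, all gains are at most $\eta$ and $\partial_{y_i}\Theta_i\ge\gamma/2$. The paths $y_1\to v_1\to w_1\to y_2$ in $f$ and $y_2\to v_2\to w_2\to y_1$ in $g$ give the claimed ancestral relations.

Condition on $(s_v,s_w)$ and set $u=-(\gamma s_v+s_w)/\gamma^2$. Eliminating $v$ from (9) gives $U(y,w/\gamma^2)=u$. So in both models
$$w=\gamma^2t(u,y),\qquad v=(w-s_w)/\gamma,$$
and it suffices to compare the conditional laws of $y$.

Under $f$, equation (8) gives $(s_1,s_2)=(y_1,y_2-\varepsilon W_1)$. This is a diffeomorphism in $y$, since $\varepsilon W$ has Lipschitz constant less than one. By (6), the conditional density of $y$ is
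$$p_1(y_1)\,\partial_{y_2}\big[F_2(y_2-\varepsilon W_1)\big]=p_1(y_1)p_2(y_2)+\partial_{y_1}\partial_{y_2}K.$$
Under $g$, the second line of (6) gives the same expression. The distributions are therefore equal.

**Step 5: non-smooth densities.** Mollify $p_1,p_2$. This preserves the bound $|p_i'|\le\lambda p_i$, and the mollified laws converge in total variation. Apply Steps 1–4 to each mollified pair, with the same $\lambda,\gamma,\varepsilon,V$. Only the function $\Theta=\Theta_n$ in the mechanisms changes.

The functions $\Theta_n-\gamma y$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly. The limit mechanisms retain the gain bounds and the two paths. The inverses $T_{f_n}^{-1}$ are uniformly Lipschitz, so
$$\|T_{f_n}^{-1}(s)-T_f^{-1}(s)\|\le C\,\|s-T_{f_n}(T_f^{-1}(s))\|\to0,$$
and likewise for $g_n$. Both sequences of distributions thus converge weakly to those of the limit models, which are therefore equal. ∎

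### A.5 TIME SERIES AND CONSISTENCY

*Proof of Theorem 3.6.* The map $(x,z)\mapsto(x-f(x;z),z)$ is a continuous bijection of Euclidean space. By invariance of domain it is a homeomorphism. Hence the transition law of $x_t$ given $z_t=z$ is weakly continuous in $z$. The same holds for $g$.

Given the earlier values, $\ell$ consecutive observations are a homeomorphic image of $\ell$ shocks. So $z_t$ has full support for $t>\ell$. The two transition laws agree for almost every value of $z_t$, and by continuity for every $z$.

Theorem 3.2 or 3.3 now gives $g(x;z)=f(x;z)+c(z)$. Then $\nu$ is the translate of $\mu$ by $-c(z)$ for every $z$. Distinct translates of a probability law are distinct, so $c$ is constant. ∎

*Proof of Theorem 3.7.* We follow Wald's classical argument. The class $\mathcal F$ is compact and metrizable by the Arzelà–Ascoli theorem. The stability constraint is closed because gains are lower semicontinuous and $\rho$ is continuous and monotone on nonnegative matrices.

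For $g\in\mathcal F$, the eigenvalues of $D_xg$ have modulus at most $\rho_0$. Therefore
$$(1-\rho_0)^d\le|\det(I-D_xg)|\le(1+\rho_0)^d,\qquad \|x-g(x;z)\|_1\le C(1+\|x\|+\|z\|).$$
Both summands in $J_n$ are thus continuous in $g$ and have integrable envelopes. Cover $\mathcal F$ by finitely many small balls and apply the ergodic theorem to the suprema and infima over each ball. This shows that both averages converge uniformly on $\mathcal F$, almost surely.

Let $\beta_g=\mathbb E\|x_t-g(x_t;z_t)\|_1/d$. It is positive because $x_t$ has a conditional density. It is continuous in $g$, hence bounded away from zero. So $J_n$ converges uniformly to the continuous function
$$J(g)=\log(d\beta_g)-\tfrac1d\,\mathbb E\log|\det(I-D_xg(x_t;z_t))|.$$

Let $Q_g(\cdot\mid z)$ be the transition law of $g$ with Laplace$(0,\beta_g)$ shocks. Since $\beta_f=\beta$, the change-of-variables formula gives
$$d\,\big(J(g)-J(f)\big)=\mathbb E\,\mathrm{KL}\big(Q_f(\cdot\mid z_t)\,\|\,Q_g(\cdot\mid z_t)\big)\ge0.$$
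If equality holds, the transition laws agree almost everywhere. The proof of Theorem 3.6, using Lemma 2.1 and Theorem 3.2 with $r=1$, gives $g=f+c$. Both shock laws are centered, so $c=0$.

Thus $f$ is the unique minimizer of $J$. By uniform convergence, every limit point of $\hat f_n$ minimizes $J$. Compactness gives $\hat f_n\to f$ almost surely. ∎
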